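\documentclass{elsart}
\usepackage{amssymb,amsmath}
\begin{document}
\newcommand{\dee}{\,\mbox{d}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{frontmatter}
\title{Copulas from a Random Number of Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Baker's copula of order $n$ is generated by sorting $n$ draws from each of two unknown marginals. Its Kendall's tau and Gini's gamma fall short of 1 by amounts of order $n^{-1/2}$. We ask how much better a scheme can do if it must reproduce every pair of continuous marginals exactly, using $n$ draws per marginal on average. We construct a scheme whose shortfall is $O((\log n)^2/n)$ whenever the two distribution functions coincide, or differ by at most $(\log n)/n$. This order is optimal among schemes that return their first draw, as Baker's can, and is optimal to within a factor $\log\log n$ among all schemes. Some relation between the marginals is needed, since in the worst case the order $n^{-1/2}$ cannot be improved. Spearman's rho never exceeds $1-1/n$, against Baker's $1-2/(n+1)$.
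\end{abstract}
\end{frontmatter}

\section{Introduction}
Dependent random variables are usually simulated by passing dependent uniform variables through the marginal quantile functions. This cannot be done when the marginals are available only as sources of random numbers. The dependence must then be created by rearranging draws from those sources.

Baker \cite{baker08,baker14} showed how to do this with order statistics. The present paper asks how much more dependence can be obtained from the same number of draws.

We begin by recalling his construction. Throughout, $F$ and $G$ are continuous distribution functions, and $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ are independent draws from them. The first $n$ values of each sequence are sorted, values of equal rank are paired, and a random pair $(X,Y)$ is returned. Its marginals are $F$ and $G$, and the grades $U=F(X)$, $V=G(Y)$ have the copula
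\begin{equation}C_n(u,v)=n^{-1}\Ex\min(A,B),\label{eq:baker}\end{equation}
where $A$ and $B$ are independent binomial variables with parameters $(n,u)$ and $(n,v)$. Baker \cite{baker14} examines how four measures of association approach 1 as $n$ grows: Spearman's $\rho_s$, Kendall's $\tau$, Gini's $\gamma$ and Blomqvist's $\beta$. The first equals $1-2/(n+1)$, while the other three converge only at the rate $n^{-1/2}$. He also lets the order be random, which leads to his Bessel function copula.

To describe the possible competitors, we define a \emph{scheme} to be a measurable rule that reads the two sequences one value at a time. Using the values read and independent auxiliary randomness, it decides which sequence to read next, when to stop, and which pair $(X,Y)$ to return.
\begin{itemize}
\item The scheme is \emph{exact} if, for all continuous $F$ and $G$, it stops almost surely and $X$ and $Y$ have distribution functions $F$ and $G$.
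\item Its \emph{cost} at $(F,G)$ is half the expected total number of values read.
\item It \emph{retains a draw} if $X=X_1$, so that its task is to find a partner for a given value.
\end{itemize}
Baker's scheme is exact and has cost $n$. It retains a draw if the pair is selected by the rank of $X_1$. The rule $X=Y=X_1$ is perfect when $F=G$, but is not exact.

If no more than $n$ values may ever be read from either sequence, then (\ref{eq:baker}) is the largest copula available. Indeed, the order statistics of the two samples of size $n$ are sufficient and complete. Given these, the outputs of an exact scheme therefore have the two empirical distributions as marginals, and the Fr\'echet bound gives $C\le C_n$. Any improvement must thus use a random number of draws.

The closest earlier work is that of Lee \cite{lee}, who studies exact schemes with a retained draw for discrete labels, with loss $\Pr(X\ne Y)$. Lee gives the discrete form of the argument just stated. For a mean budget, Lee proves lower bounds and gives a rule of optimal order for power laws. Blomqvist's coefficient is essentially the case of two labels, so we claim no priority for our result on it. Kendall's and Gini's coefficients depend on the distance between the grades, and all length scales must be treated together.

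The limiting behaviour of (\ref{eq:baker}) is studied in \cite{lin,dou}. The same construction appears, for vectors, as minibatch optimal transport \cite{fatras,boite}. We borrow the idea of matching in successively larger boxes from the matching literature \cite{hpps,kanoria}. In particular, Kanoria \cite{kanoria} obtained an upper bound of order $(\log m)^2/m$ and a lower bound of order $(\log m)/m$ for dynamic matching on the line; see also \cite{kanoria26}. There $m$ counts waiting units, and values inspected are not charged for. Our lower bounds start from the score identity behind Wolfowitz's sequential information inequality \cite{wolf}. They use a test function summed over scales, in the spirit of Ajtai, Koml\'os and Tusn\'ady \cite{akt}.

The main new results are Theorems \ref{t:upper} and \ref{t:lower}. They show that when $F=G$, the least values of $1-\tau$ and $1-\gamma$ have order $(\log n)^2/n$ among exact schemes of cost at most $n$ that retain a draw. Dropping the last requirement gains at most a factor of order $\log\log n$. The next section collects properties shared by all exact schemes. We write $x\lesssim y$ when $x$ is at most an absolute constant times $y$, and unmarked integrals are over $[0,1]$.

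\section{Properties of exact schemes}
\subsection{Measures of Association}
Kendall's and Gini's coefficients are both controlled by $\delta=\Ex|U-V|$. For any copula,
\begin{equation}2\delta\le 1-\tau\le 4\delta,\qquad 2\delta\le 1-\gamma\le 4\delta.\label{eq:dg}\end{equation}
The first pair is the population form of an inequality of Diaconis and Graham \cite{dg}. To check it, let $(U',V')$ be an independent copy of $(U,V)$, so that $1-\tau=4\Pr(U<U',V>V')$. Given $(U,V)$, this event has probability at least $(V-U)^+$, whose mean is $\delta/2$. The event also implies that $U<U'\le V$ or $V'<V<U'$, and each of these has probability $\delta/2$. The second pair follows from $\gamma=2\Ex|U+V-1|-2\delta$ (Nelsen \cite{nelsen}), because $1/2-\delta\le\Ex|U+V-1|\le 1/2$.

For the copula (\ref{eq:baker}), the central limit theorem gives
\[u-C_n(u,u)=\Ex|A-B|/(2n)\sim\{u(1-u)/(\pi n)\}^{1/2}.\]
Hence $1-\beta\sim 2/\sqrt{\pi n}$ and $\delta=2\int\{u-C_n(u,u)\}\dee u\sim\sqrt{\pi/(16n)}$. By Jensen's inequality, any mixture of these copulas with mean order $n$ also has $\delta\gtrsim n^{-1/2}$. This includes the Bessel function copula, so a random order alone does not improve the rate.

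\subsection{Likelihood identities}
Fix $F$, $G$ and an exact scheme of finite cost at $(F,G)$. Let $N$ be the number of $Y$ values read, and put $V_i=G(Y_i)$. Let $\mathcal F_t$ be generated by the auxiliary randomness, the whole $X$ sequence, and $Y_1,\dots,Y_t$. Then $N$ is a stopping time and $(U,V)$ is $\mathcal F_N$-measurable.

Let $f$ be a positive probability density on $[0,1]$, and put $L=\prod_{i\le N}f(V_i)$. For every bounded measurable $\phi$,
\begin{equation}\Ex\{\phi(U)L\}=\int\phi,\qquad \Ex\{\phi(V)L\}=\int\phi f.\label{eq:lik}\end{equation}
To see this, run the scheme with $G$ replaced by the continuous distribution $f(G(y))\dee G(y)$. It still stops, and by exactness $F(X)$ is uniform and $G(Y)$ has density $f$. Changing measure on each event $\{N=t\}$ and summing over $t$ gives (\ref{eq:lik}).

Now let $g$ be bounded with $\int g=0$, and put $S(g)=\sum_{i\le N}g(V_i)$. Then
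\begin{equation}\Ex\{\phi(U)S(g)\}=0,\qquad \Ex\{\phi(V)S(g)\}=\int\phi g.\label{eq:score}\end{equation}
It suffices to treat $\phi\ge0$. Take $f=1+tg$, where $t>0$ and $|tg|\le1/2$. Then
\[L-1\ge\log L\ge tS(g)-t^2N\sup g^2.\]
Substitute this in (\ref{eq:lik}), divide by $t$ and let $t\to0$. Since $\Ex N<\infty$, we obtain both parts of (\ref{eq:score}) with $\le$ in place of equality. Replacing $g$ by $-g$ gives the reverse inequalities. The same identities hold with the two sequences interchanged.

\subsection{Spearman's rho and Blomqvist's beta}
For Spearman's coefficient, Baker's shortfall $2/(n+1)$ is less than twice the best possible.

\begin{thm}\label{t:rho}
An exact scheme of cost at most $n$ at $(F,G)$ has $\rho_s\le1-1/n$ and $\beta\le1-1/n$ there. For every integer $n\ge1$ and real $x_0,y_0$, there is an exact scheme that retains a draw, always has cost at most $n$, and has $\beta=1-1/n$ whenever $F(x_0)=G(y_0)=1/2$.
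\end{thm}

The inequality is Wolfowitz's argument \cite{wolf}. Let $\phi$ be bounded, with $\int\phi=0$ and $\int\phi^2=1$. Let $T$ be the sum of $\phi(G(Y_i))$ over the $Y$ values read, minus the sum of $\phi(F(X_i))$ over the $X$ values read. Each reading adds a martingale increment of conditional variance 1, so $\Ex T^2\le2n$. By (\ref{eq:score}) and its counterpart, $\Ex[\{\phi(V)-\phi(U)\}T]=2$. The Cauchy--Schwarz inequality gives $\Ex\{\phi(V)-\phi(U)\}^2\ge2/n$, that is,
\[\Ex\{\phi(U)\phi(V)\}\le1-1/n.\]
Take $\phi(u)=\sqrt3(2u-1)$ for $\rho_s$, and $\phi(u)=\mathrm{sgn}(2u-1)$ for $\beta$. The first choice also gives
\begin{equation}\delta\ge\Ex(U-V)^2\ge1/(6n).\label{eq:crude}\end{equation}

For the second assertion, read the sequences in pairs and put $\xi_i=\ind\{X_i\le x_0\}-\ind\{Y_i\le y_0\}$. Stop at the first $N\ge1$ for which $\xi_1+\dots+\xi_N\equiv0\pmod n$, and return $(X_1,Y_N)$. The mean return time of a random walk on the integers modulo $n$ is the number of states it can reach, so $\Ex N\le n$. The event $\{N=t\}$ is unchanged when the first $t$ pairs are reversed. Hence $Y_N$ has the same distribution as $Y_1$, and the scheme is exact.

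When $x_0$ and $y_0$ are medians, the walk on the integers is symmetric. The outputs lie on opposite sides of their medians exactly when $\xi_1\ne0$ and the walk reaches $\pm n$ before returning to 0. This has probability $1/(2n)$, so $\beta=1-1/n$.

\section{A Further Bivariate Scheme}
Baker's scheme pairs every value of a batch, however poor the available partner. We instead form only the better half of the pairs, and pass the remaining values to a batch twice as large. Write $\kappa=\sup_x|F(x)-G(x)|$.

\begin{thm}\label{t:upper}
For every integer $J\ge1$ there is an exact scheme that retains a draw, uses only comparisons between draws, and for all continuous $F,G$ has cost at most $(J+2)2^J$ and
\[\delta\le50J(\kappa+2^{-J}).\]
\end{thm}

Given a budget $n\ge6$, take the largest $J$ with $(J+2)2^J\le n$. By (\ref{eq:dg}),
\begin{equation}\max(1-\tau,1-\gamma)\lesssim\kappa\log n+(\log n)^2/n.\label{eq:rate}\end{equation}
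The scheme is not told $F$, $G$ or $\kappa$. Its marginals and its cost bound remain valid however large $\kappa$ is.

\subsection{Deferred pairing}
Put $a=2^J$ and take a pilot sample of $a-1$ values from $F$. For $0\le k\le J$, cut the line at every $(a/2^k)$th pilot order statistic. Call the resulting $2^k$ intervals the \emph{cells of depth $k$}. These partitions are nested.

Now consider a batch of $a^2$ positions, each holding a fresh $X$ value and a fresh $Y$ value. For $0\le j\le J$, divide the positions into consecutive \emph{blocks of level $j$}, of length $2^ja$. The values are paired as follows.
\begin{enumerate}
\item A block of level 0 passes on its $a$ values of each kind.
\item A block of level $j\ge1$ receives $2a$ values of each kind from its two halves. It forms $a$ pairs, one at a time, and passes on the rest. At each step it pairs an $X$ and a $Y$ that share a cell of the greatest possible depth, breaking ties by position.
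\item The values left by the block of level $J$ are paired in order of position, and also count as pairs of level $J$.
\end{enumerate}
The scheme returns the $X$ value at a uniformly chosen position, together with its partner. Given all the values, that partner is uniform over the $Y$ values of the batch. The scheme is therefore exact.

Most of the batch need not be drawn. Choose the position first, put $X_1$ there, and draw the pilot sample. Then fill the blocks containing that position in order of increasing level, stopping when $X_1$ has been paired. This gives the same result, because the action of a block depends only on its own values and the pilot sample.

Whatever the values are, the fraction of pairs formed at level $j$ is $2^{-j}$ for $1\le j<J$, and $2^{1-J}$ for $j=J$. The expected number of positions filled is thus $(J-1)a+2a$. Including the pilot sample, the cost is less than $(J+2)a$.

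\subsection{Distance from the Fr\'echet bound}
Let $s$ be the largest integer such that $2^s\kappa\le1/4$ and $2^s\le a/8$. Then
\begin{equation}s\le J-3,\qquad 2^{-s}\le16(\kappa+1/a).\label{eq:s}\end{equation}
If $s\le0$, the bound in Theorem \ref{t:upper} exceeds 1, so assume that $s\ge1$.

Consider a block of level $j$, where $1\le j\le s$. Put $M=2^ja$ and $K=2^{s-j}$. Among all its original values, let $A_c$ and $B_c$ count the $X$ and $Y$ values in the cell $c$ of depth $s-j$. Call the block \emph{balanced} if
\[\Delta=\tfrac12\sum_c|A_c-B_c|\le a.\]
Call it \emph{good} if it and all its sub-blocks of positive level are balanced.

Every pair formed within a good block of level $j$ lies in a single cell of depth $s-j$. We prove this by induction on $j$. The pairs already formed in its sub-blocks, if any, lie in such cells, since the partitions are nested. Removing them leaves each $A_c-B_c$ unchanged. The counts $A'_c,B'_c$ of the values that the block receives therefore satisfy
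\[\sum_c\min(A'_c,B'_c)=2a-\Delta\ge a.\]
Pairing two values in one cell lowers this sum by exactly one. Such a pair is thus available at each of the $a$ steps, and the rule chooses one.

We next show that blocks are usually good. Condition on the pilot sample, and let $p_c$ and $q_c$ be the probabilities of $c$ under $F$ and $G$. Since $|p_c-q_c|\le2\kappa$ and $MK=2^sa$,
\[\Ex\Delta\le\tfrac12\sum_c\left\{2M\kappa+\sqrt{M(p_c+q_c)}\right\}\le MK\kappa+\sqrt{MK/2}\le a/2.\]
McDiarmid's inequality \cite{mcd} states that a function of $r$ independent variables, each of which can change it by at most 1, exceeds its mean by $x$ with probability at most $\exp(-2x^2/r)$. This applies to $\Delta$ with $r=2M$, and gives
\[\Pr(\Delta>a)\le\exp\{-a^2/(4M)\}\le\exp(-2K).\]
There are $2^l$ sub-blocks of level $j-l$, and for these $K$ is replaced by $2^lK$. The block therefore fails to be good with probability at most
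\begin{equation}\sum_{r=1}^\infty r\exp(-2rK)=\frac1{4\sinh^2K}\le\frac1K.\label{eq:bad}\end{equation}

It remains to bound the size of the cells. Each $p_c$ is a sum of $b=a/K$ out of $a$ uniform spacings. In terms of rising factorials, $\Ex p_c^r=(b)_r/(a)_r\le(b)_r/a^r$, so $\Ex\exp(ap_c/2)\le2^b$. Jensen's inequality gives
\begin{equation}\Ex\max_cp_c\le(2/a)\log(K2^b)\le2/K+2J/a.\label{eq:cell}\end{equation}

A pair lying in the cell $c$ has $|F(X)-G(Y)|\le p_c+\kappa$. A fraction $2^{-s}$ of all pairs is formed above level $s$, and for these we use $|U-V|\le1$. From (\ref{eq:bad}) and (\ref{eq:cell}),
\[\delta\le\kappa+\sum_{j=1}^s2^{-j}\left(3\cdot2^{j-s}+\frac{2J}a\right)+2^{-s}\le\kappa+(3s+1)2^{-s}+\frac{2J}a.\]
By (\ref{eq:s}) this is at most $50J(\kappa+1/a)$, which proves Theorem \ref{t:upper}.

\section{Lower bounds}
In (\ref{eq:rate}), the term $(\log n)^2/n$ contains one logarithm from summing the cost over the levels, and another from summing the error. Both are necessary when a draw is retained. The following bounds hold at each pair of marginals, even for a scheme designed for that pair.

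\begin{thm}\label{t:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge3$, let $F,G$ be continuous, and let an exact scheme have cost at most $n$ at $(F,G)$. If it retains a draw, then at $(F,G)$
\begin{equation}\delta\ge c\,(\log n)^2/n.\label{eq:low1}\end{equation}
Whether or not it retains a draw,
\begin{equation}\delta\ge c\,(\log n)^2/(n\log\log n).\label{eq:low2}\end{equation}
\end{thm}

By (\ref{eq:crude}) we may assume that $n$ exceeds any fixed constant. We construct a random function $Z$ for which exactness forces $Z(V)-Z(U)$ to have mean of order $\log n$. We then show that, for a retained draw, this mean is at most of order $\sqrt{n\delta}$.

\subsection{A test function}
Let $m$ be the largest integer with $2^m\le\sqrt n$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Define
\[\chi(x)=\sum_{j=1}^m\{(1-2^j\|x\|)^+-2^{-j}\},\qquad Z(v)=\sum_{i\le N}\chi(v-V_i).\]
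Let $I_x$ be the arc $[x,x+h)$ taken modulo 1, where $h\le1/2$. Then
\[(1-\|v-z\|/h)^+-h=h^{-1}\int\ind_{I_x}(v)\{\ind_{I_x}(z)-h\}\dee x.\]
Apply (\ref{eq:score}) with $\phi=\ind_{I_x}$ and $g=\ind_{I_x}-h$, for which $\int\phi g=h(1-h)$. Integrating over $x$ and summing over $h=2^{-j}$ gives
\begin{equation}\Ex\{Z(V)-Z(U)\}=\sum_{j=1}^m(1-2^{-j})\ge m-1\gtrsim\log n.\label{eq:trace}\end{equation}

The increments of $\chi$ are small. If $|u-v|\le r$, we can write
\begin{equation}\chi(v-z)-\chi(u-z)=14\sqrt r\,g(z),\quad \int g=0,\quad\int g^2\le1,\quad|g|\le n^{1/4}.\label{eq:incr}\end{equation}
Indeed, the $j$th term of the difference has mean zero, is bounded by $\min(1,2^jr)$, and vanishes outside a set of measure $4\cdot2^{-j}$. Put $y_j=(2^jr)^{1/2}$. That term has $L^2$ norm at most $2\sqrt r\min(y_j,1/y_j)$ and supremum norm at most $y_j$. Summing the geometric series proves (\ref{eq:incr}).

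\subsection{Schemes that retain a draw}
Here $U$ is $\mathcal F_0$-measurable. Divide the whole $Y$ sequence into consecutive runs of lengths $T_l=2^l\lceil n\rceil$, for $l\ge0$. Run $l$ is preceded by $t_l=T_l-T_0$ values. For $r\in\{1,1/2,1/4,\dots\}$ put
\[\omega_l(r)=\max_{t\le T_l}\ \sup_{|v-U|\le r}\left|\sum_{i=t_l+1}^{t_l+t}\{\chi(v-V_i)-\chi(U-V_i)\}\right|.\]
We first show that $\zeta_{l,r}=\omega_l(r)/\sqrt{T_lr}$ satisfies
\begin{equation}\Ex(\zeta_{l,r}^4\mid\mathcal F_{t_l})\lesssim1.\label{eq:four}\end{equation}
Given $\mathcal F_{t_l}$, the point $U$ is fixed and the $V_i$ in the run are independent and uniform. For $g$ as in (\ref{eq:incr}), the sum of $g(V_i)$ over the run has fourth moment at most $3T_l^2+T_l\sqrt n\le4T_l^2$. By Doob's inequality, the largest absolute partial sum has $L^4$ norm at most $2\sqrt{T_l}$.

For each $k\ge0$, divide $[U-r,U+r]$ into $2^{k+1}$ pieces of length $r2^{-k}$. A binary expansion leads from $U$ to any $v$ in this interval using at most one piece of each length. Since $\chi$ is continuous, the conditional $L^4$ norm of $\omega_l(r)$ is at most
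\[\sum_{k\ge0}2^{(k+1)/4}\cdot28\sqrt{T_lr2^{-k}}\lesssim\sqrt{T_lr}.\]
This proves (\ref{eq:four}).

The distance $|U-V|$ depends on the data, so we need a bound that holds for all $r$ at once. Fix $\lambda>0$, put $x_{l,r}=\lambda^2r/T_l$, and define
\[W_l=\sum_{r:\,x_{l,r}\le1}x_{l,r}^{1/2}\zeta_{l,r}+\sum_{r:\,x_{l,r}>1}x_{l,r}^{-1/4}\zeta_{l,r}^4.\]
The coefficients in both sums are geometric and at most 1, so $\Ex(W_l\mid\mathcal F_{t_l})\lesssim1$ by (\ref{eq:four}). Note that $\omega_l(r)=(T_l/\lambda)x_{l,r}^{1/2}\zeta_{l,r}$. Also $x^{1/2}\zeta\le x^{3/4}+x^{-1/4}\zeta^4$, as one sees by comparing $\zeta$ with $x^{1/4}$. Hence, for every $r$,
\begin{equation}\omega_l(r)\le\lambda r\,x_{l,r}^{-1/4}\ind\{x_{l,r}>1\}+T_lW_l/\lambda.\label{eq:young}\end{equation}
For fixed $r$, the first term on the right has sum $O(\lambda r)$ over $l$, because $x_{l,r}$ halves at each step.

If $U\ne V$, choose $r$ with $|U-V|\le r\le2|U-V|$. Then $Z(V)-Z(U)$ is at most $\sum_l\ind\{N>t_l\}\omega_l(r)$. By (\ref{eq:young}),
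\[Z(V)-Z(U)\lesssim\lambda|U-V|+\lambda^{-1}\sum_l\ind\{N>t_l\}T_lW_l,\]
and this is trivially true if $U=V$. The event $\{N>t_l\}$ belongs to $\mathcal F_{t_l}$. Moreover $\sum_l\ind\{N>t_l\}T_l\le2(N+T_0)$ and $\Ex N\le2n$. Taking expectations and using (\ref{eq:trace}) gives
\[\log n\lesssim\lambda\delta+n/\lambda.\]
The choice $\lambda=\sqrt{n/\delta}$ proves (\ref{eq:low1}).

\subsection{General schemes}
Now both outputs may be chosen where $Z$ fluctuates unusually, and (\ref{eq:four}) is not available. We use the likelihood identity (\ref{eq:lik}) to limit this selection.

Make the scheme read and ignore further $Y$ values until $N\ge n$. It remains exact, its output is unchanged, and $\Ex N\le4n$. We define $Z$ and apply (\ref{eq:lik}), (\ref{eq:score}) and (\ref{eq:trace}) for this modified scheme.

For $i\ge1$, let $\mathcal D_i$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-i}$. For $I=[u,v)\in\mathcal D_i$, let $g_I$ be given by (\ref{eq:incr}) with $r=2^{-i}$, and put $S_I=S(g_I)$. Let $I^*$ be the dyadic interval of twice the length that contains $I$. Put
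\[w_I=\ind_{I^*}(U)+\ind_{I^*}(V),\qquad b_i=2^{-i/2}\ind\{2^{-i}\le2|U-V|\}.\]
Then almost surely $\sum_{I\in\mathcal D_i}w_I=4$, and
\begin{equation}Z(V)-Z(U)\le14\sum_{i\ge1}b_i\sum_{I\in\mathcal D_i}w_I|S_I|.\label{eq:chain}\end{equation}
To verify (\ref{eq:chain}) when $U\ne V$, choose $h\ge0$ with $2^{-h-1}<|U-V|\le2^{-h}$. Let $u_i$ and $v_i$ be $U$ and $V$ rounded down to multiples of $2^{-i}$. Either $u_h=v_h$, or these are the ends of an interval of $\mathcal D_h$ containing $U$ or $V$. For $i>h$, the interval $[u_{i-1},u_i)$ is empty or is some $I\in\mathcal D_i$ with $U\in I^*$, and likewise for $V$. Telescoping, and using the continuity of $Z$, gives (\ref{eq:chain}).

For $0<|t|\le n^{-1/4}$, put $\Lambda=\log\int\exp(tg_I)$ and $f=\exp(tg_I-\Lambda)$. Write $\Psi(y)=\exp(y)-1-y$, which is nonnegative and is at most $y^2$ when $|y|\le1$. Then $0\le\Lambda\le t^2$. The log-likelihood ratio for $f$ is $\ell_{I,t}=tS_I-N\Lambda$. By (\ref{eq:lik}) and (\ref{eq:score}),
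\[\Ex\{w_I\Psi(\ell_{I,t})\}=\int_{I^*}(f-1-tg_I)+\Lambda\Ex(w_IN)\le t^2\{2^{1-i}\sqrt n+\Ex(w_IN)\}.\]
Summing over $I$ gives the first of the bounds
\begin{equation}\sum_{I\in\mathcal D_i}\Ex\{w_I\Psi(\ell_{I,t})\}\le18nt^2,\qquad\sum_{I\in\mathcal D_i}\Ex(w_IS_I^2)\le36n.\label{eq:psi}\end{equation}
The second follows from the first by Fatou's lemma as $t\to0$.

Put $R=(32\log\log n)^{1/2}$, and let $E_I$ be the event $R\sqrt N<|S_I|\le n$. On $E_I$, choose $t$ of the form $\pm2^{-j}$ with $R^2/4<tS_I\le R^2/2$. For large $n$ we have $1/n\le|t|\le R/(2\sqrt n)\le n^{-1/4}$, so $t$ lies in a fixed set of $O(\log n)$ admissible values. Also $Nt^2\le(tS_I)^2/R^2\le tS_I/2$, whence $\ell_{I,t}\ge R^2/8$ and $\Psi(\ell_{I,t})\ge(\log n)^4/2$. Therefore
\[S_I^2\le\frac{R^4}{4t^2}\le\frac{R^4\,\Psi(\ell_{I,t})}{2t^2(\log n)^4}.\]
Summing over the possible $t$ and using (\ref{eq:psi}), we obtain
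\begin{equation}\sum_{I\in\mathcal D_i}\Ex(w_IS_I^2\ind_{E_I})\lesssim\frac{nR^4}{(\log n)^3}\lesssim\frac n{(\log n)^2}.\label{eq:tail}\end{equation}

We now take expectations in (\ref{eq:chain}), dividing its terms into three groups.
\begin{itemize}
\item The terms with $|S_I|\le R\sqrt N$ contribute $O(R\sqrt{n\delta})$. This follows from $\sum_ib_i\lesssim|U-V|^{1/2}$ and the Cauchy--Schwarz inequality.
\item For the terms on $E_I$, note that $\Ex b_i^2\le\min(2^{-i},2\delta)$. By (\ref{eq:crude}), it follows that $\sum_i(\Ex b_i^2)^{1/2}\lesssim\sqrt\delta\log n$. By (\ref{eq:tail}) and the Cauchy--Schwarz inequality, these terms contribute $O(\sqrt{n\delta})$.
\item The remaining terms have $|S_I|>n$, so that $|S_I|\le S_I^2/n$. By (\ref{eq:psi}) they contribute $O(\sum_i2^{-i/2})=O(1)$.
\end{itemize}
Together with (\ref{eq:trace}), this gives $\log n\lesssim R\sqrt{n\delta}+1$. This proves (\ref{eq:low2}) and completes the proof of Theorem \ref{t:lower}.

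\subsection{Unequal marginals}
Some dependence on $\kappa$ in (\ref{eq:rate}) is unavoidable.

\begin{thm}\label{t:kappa}
Let $n\ge1$ and $0<\kappa\le1/(8\sqrt n)$. Suppose that an exact scheme has cost at most $n$ when both marginals are uniform on $[0,1]$. Then it has $\delta\ge\kappa/32$ at some continuous pair with $\sup|F-G|\le\kappa$.
\end{thm}

This is a standard two-point argument. Let $F$ and $G_0$ be uniform, and let $G_1(y)=y+2\kappa\min(y,1-y)$ on $[0,1]$. Write $P_k$ and $\delta_k$ for the output distribution and the value of $\delta$ at $(F,G_k)$. By Wald's identity, the Kullback--Leibler divergence of $P_0$ from $P_1$ is at most $-n\log(1-4\kappa^2)\le8n\kappa^2$. By Pinsker's inequality, the total variation distance is at most $2\kappa\sqrt n\le1/4$.

Let $E$ be the event that $1/4\le Y\le3/4$ and $|F(X)-Y|<\kappa/4$. Markov's inequality gives $P_0(E)\ge1/2-4\delta_0/\kappa$. On $E$ we have $|F(X)-G_1(Y)|>\kappa/4$, so $P_1(E)\le4\delta_1/\kappa$. Hence $\delta_0+\delta_1\ge\kappa/16$, which proves the theorem.

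Taking $\kappa=1/(8\sqrt n)$ shows that Baker's rate for $\tau$ and $\gamma$ is optimal in the worst case over all marginals.

\section{Multivariate models}
With $p$ sources, an exact scheme restricts to an exact scheme for any two of them, the other sources being treated as auxiliary randomness. The inequalities of Theorem \ref{t:rho} and the bound (\ref{eq:low2}) therefore hold for every bivariate marginal, with the cost counted over its two sources. The bound (\ref{eq:low1}) holds for pairs that include a retained draw.

Conversely, run the scheme of Theorem \ref{t:upper} between the first source and each of the others, using the same retained draw and otherwise fresh draws. The result is exact, and reads at most $2(p-1)(J+2)2^J$ values on average. When all the marginals coincide, the triangle inequality gives $\delta\le100J2^{-J}$ for every pair. For equal marginals, the rate $(\log n)^2/n$ is thus attained by all pairs at once with $np$ expected draws in total, and the constant does not depend on $p$.

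\section{Conclusions}
Pairing order statistics is optimal when the number of draws is capped. When only its mean is limited, the answer depends on the measure of association, as table \ref{t:one} shows. The shortfall in Spearman's rho cannot be halved. For equal or nearly equal marginals, the shortfalls in Kendall's tau and Gini's gamma can be reduced from order $n^{-1/2}$ to order $(\log n)^2/n$. No exact scheme that retains a draw achieves a smaller order.

Three gaps remain. We do not know whether schemes that choose both outputs can gain the factor $\log\log n$ allowed by (\ref{eq:low2}). There is a factor $\log n$ between the terms in $\kappa$ in (\ref{eq:rate}) and in Theorem \ref{t:kappa}. The best constant for Spearman's rho has only been placed between 1 and 2. The constant in Theorem \ref{t:upper} has not been optimized, and we make no claim about performance at small $n$.

\begin{table}[ht]
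\caption{Shortfalls for exact schemes of cost at most $n$. In the last row, constants are omitted and the lower bound assumes a retained draw. Without that assumption it is divided by $\log\log n$.}
\label{t:one}
\begin{center}
\begin{tabular}{llll}\hline\hline
Shortfall & Order statistics & Attained & Lower bound\\ \hline
$1-\rho_s$ & $2/(n+1)$ & $2/(n+1)$ & $1/n$\\ \hline
$1-\beta$ & $\sim2/\sqrt{\pi n}$ & $1/n$, at specified medians & $1/n$\\ \hline
$1-\tau$, $1-\gamma$ & $n^{-1/2}$ & $(\log n)^2/n$, if $\kappa\le(\log n)/n$ & $(\log n)^2/n$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{99}
\bibitem{akt} M. Ajtai, J. Koml\'os, G. Tusn\'ady, On optimal matchings, Combinatorica 4 (1984) 259--264.
\bibitem{baker08} R. Baker, An order-statistics-based method for constructing multivariate distributions with fixed marginals, J. Multivariate Anal. 99 (2008) 2312--2327.
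\bibitem{baker14} R. Baker, Copulas from order statistics, arXiv:1412.0948.
\bibitem{boite} S. Bo\"it\'e, J. Delon, K. Nadjahi, Expected batch optimal transport plans and consequences for flow matching, arXiv:2605.12174.
\bibitem{dg} P. Diaconis, R. L. Graham, Spearman's footrule as a measure of disarray, J. Roy. Statist. Soc. B 39 (1977) 262--268.
\bibitem{dou} X. Dou, S. Kuriki, G. D. Lin, Dependence structures and asymptotic properties of Baker's distributions with fixed marginals, J. Statist. Plann. Inference 143 (2013) 1343--1354.
\bibitem{fatras} K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty, Learning with minibatch Wasserstein: asymptotic and gradient properties, AISTATS 2020, arXiv:1910.04091.
\bibitem{hpps} A. E. Holroyd, R. Pemantle, Y. Peres, O. Schramm, Poisson matching, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009) 266--287.
\bibitem{kanoria} Y. Kanoria, Dynamic spatial matching, arXiv:2105.07329.
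\bibitem{kanoria26} Y. Kanoria, Near-clairvoyant dynamic two-sided matching on the line, arXiv:2611.39087.
\bibitem{lee} H. Lee, Sample-only coupling with a retained draw, arXiv:2612.50499.
\bibitem{lin} G. D. Lin, J. S. Huang, A note on the maximum correlation for Baker's bivariate distributions with fixed marginals, J. Multivariate Anal. 101 (2010) 2227--2233.
\bibitem{mcd} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.
\bibitem{nelsen} R. B. Nelsen, An Introduction to Copulas, 2nd ed., Springer, New York, 2006.
\bibitem{wolf} J. Wolfowitz, The efficiency of sequential estimates and Wald's equation for sequential processes, Ann. Math. Statist. 18 (1947) 215--230.
\end{thebibliography}
\end{document}
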